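\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Sharp bounds on the decision trees and random forests\\ that find the largest of $d$ scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-class neural network predicts the class with the largest score. This work determines the depth that a decision tree needs to do the same when its splits are polynomials of arbitrary degree. For any fixed success probability in $(0,1)$, the optimal depth of a randomized tree is $(\frac14+o(1))\log_2^2 d$. The lower bound also holds for analytic splits. It shows that the $\cO(\log^2 d)$ maximum-finding algorithm of Ting and Yao (1994) has optimal order, which had remained open. Below this threshold we find the exact exponents of (i) the best accuracy of one tree, and (ii) the number of trees that a random forest needs. In particular, for every degree there is a linearly separable problem on which all trees of polynomial size have accuracy at most $d^{-1+o(1)}$.
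\end{abstract}

\section{Backgrounds}

A function class for multi-class learning is judged by how much data it needs and by what it can represent. The Natarajan dimension~\citep{natarajan1989} addresses the first question. \citet{jin2022} bounds it for $d$-class decision trees, random forests and neural networks. The bounds are logarithmic in $d$ for the tree-based classes and linear in $d$ for the networks, and that paper suggests that networks may be the more complex class when $d$ is large.

We study the representational side of this comparison. A network computes scores $x=(x_1,\dots,x_d)$ and returns
\[
y(x)=\argmax_{1\le i\le d}\,x_i .
\]
The analysis in~\citet{jin2022} reads $y(x)$ from the signs of the $d(d-1)/2$ differences $x_i-x_j$. A tree can choose its sign tests adaptively, use nonlinear tests, and give one class to many leaves. Suppose that it is handed the scores and is allowed to make errors. How deep must it be, and how much does voting among several trees help? We state the answers in Section~\ref{sec:tree}, apply them to networks in Section~\ref{sec:nn}, and prove them in Section~\ref{sec:proof}.

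\subsection{Trees with polynomial splits}

Throughout, $\log$ has base $2$, $[d]=\{1,\dots,d\}$, and asymptotics are for $d\to\infty$. Inputs lie in the set $\cX_d\subset\RR^d$ of vectors with distinct entries.

\begin{definition}
A \emph{tree} is a finite binary tree with a test $g_v\colon\RR^d\to\RR$ at each internal node $v$ and a class at each leaf. An input moves left at $v$ if $g_v(x)\le0$, and right otherwise. The \emph{depth} is the largest number of tests on a path. The tree has \emph{degree $r$} if all tests are polynomials of degree at most $r$, and is \emph{analytic} if all tests are real analytic on $\RR^d$. A \emph{randomized tree} is a probability distribution over trees. The \emph{accuracy} of a classifier $f$ under a distribution $P$ on $\cX_d$ is $P\{x\colon f(x)=y(x)\}$.
\end{definition}

We write $\Pi^{\rm dtree}_{L,d,r}$ for the degree-$r$ trees of depth at most $L$, and $\Pi^{\rm forest}_{L,T,d,r}$ for the plurality votes of $T$ such trees. The case $r=1$ contains the axis-aligned trees and forests of~\citet{jin2022}.

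\subsection{The rate function}

One function governs all of our bounds.

\begin{definition}
For $b,\nu\ge0$, let
\[
\Phi(b)=\int_0^1\log\frac{1+2^{-bs}}{2}\,ds,\qquad
\psi(\nu)=-\inf_{b\ge0}\big\{b\nu+\Phi(b)\big\}.
\]
\end{definition}

The function $\Phi$ is convex, decreases from $0$ to $-1$, and has $\Phi'(0)=-1/4$. Hence $\psi$ is continuous and nonincreasing, with
\[
\psi(0)=1,\qquad 0<\psi(\nu)<1\ \text{ for }0<\nu<\tfrac14,\qquad \psi(\nu)=0\ \text{ for }\nu\ge\tfrac14 .
\]
It is the large-deviation rate of the event $\sum_{u=1}^h uI_u\le\nu h^2$ for independent fair bits $I_u$. The proofs explain why this sum appears. The candidates must be halved $h=\log d$ times. A tree can guess each halving, and correcting a wrong guess at step $u$ costs about $u$ tests.

\subsection{Related work}

Finding the maximum with polynomial tests is a classical problem. \citet{rabin1972} shows that deterministic trees need depth $d-1$, and \citet{gky1998} show that deterministic trees of fixed degree need exponentially many leaves. \citet{ting1994} give a randomized tree of depth $\cO(\log^2d)$ on $\cX_d$ with polynomially small error. \citet{gks1997} obtain polylogarithmic depth on all of $\RR^d$. \citet{kupfer2026} obtains $\cO(\log^2d)$ there, and records that no matching lower bound is known when the degree is unrestricted. The best earlier lower bound that we know in this model is the order $\log d$ needed to name the answer. A bound of order $\log^2d$ for restricted tests, which compare one entry with a subset of the others, is attributed to a manuscript of Wigderson and Yao that we have not consulted.

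In multi-class learning, \citet{daniely2012} show that linear argmax classifiers are strictly more expressive than trees with linear splits and one leaf per class. Our lower bound allows repeated classes and splits of any degree.

We borrow two techniques. Replacing a test by its leading term at specially chosen points is the method of~\citet{gks1997}. Comparing many entries with one anchor entry through random parities is the idea of~\citet{ting1994}.

\section{Tree-based function class}
\label{sec:tree}

Our main result identifies the optimal depth, including its leading constant.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$. The smallest depth of a randomized tree with polynomial tests that returns $y(x)$ with probability at least $\alpha$ for every $x\in\cX_d$ is
\[
\big(\tfrac14+o(1)\big)\log^2d .
\]
The same holds for analytic tests.
\end{theorem}

This follows from the next two theorems, which describe the whole trade-off between depth and accuracy. The lower bound restricts only the number of leaves, so it also covers very unbalanced trees.

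\begin{theorem}\label{thm:lower}
Fix $\nu\ge0$, and consider trees with at most $2^{\nu\log^2d}$ leaves.
\begin{enumerate}[(a)]
\item For every randomized analytic tree there is an $x\in\cX_d$ on which it returns $y(x)$ with probability at most $d^{-\psi(\nu)+o(1)}$.
\item For every $d$ and $r$ there is a finitely supported distribution on $\cX_d$ under which every degree-$r$ tree has accuracy at most $d^{-\psi(\nu)+o(1)}$.
\end{enumerate}
The $o(1)$ terms depend only on $d$ and $\nu$.
\end{theorem}

Since $\psi(\nu)\to1$ as $\nu\to0$, trees with $d^{o(\log d)}$ leaves have worst-case accuracy $d^{-1+o(1)}$. A random guess already achieves $1/d$.

\begin{theorem}\label{thm:upper}
Fix $\nu>0$. There is a randomized tree of depth at most $\nu\log^2d$ and degree $r_0(d)=2^{\cO(d)}$, some of whose leaves report failure, with the following properties for every $x\in\cX_d$. It returns $y(x)$ with probability at least $d^{-\psi(\nu)-o(1)}$, and with probability $1-o(1)$ if $\nu>1/4$. It returns a wrong class with probability at most $d^{-3}$.
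\end{theorem}

We next turn to random forests. For fixed $\alpha\in(0,1)$ and $\nu>0$, put $L=\lfloor\nu\log^2d\rfloor$. Let $T^*(d,r)$ be the least $T$ such that, under every distribution on $\cX_d$, some member of $\Pi^{\rm forest}_{L,T,d,r}$ has accuracy at least $\alpha$.

\begin{theorem}\label{thm:forest}
We have $T^*(d,r)\ge d^{\psi(\nu)-o(1)}$ uniformly in $r$, and $T^*(d,r)=d^{\psi(\nu)+o(1)}$ for $r\ge r_0(d)$.
\end{theorem}

Thus a forest of depth $o(\log^2d)$ needs $d^{1-o(1)}$ trees, whatever its degree. The exponent falls continuously to zero as the depth approaches $\frac14\log^2d$.

\begin{remark}
The distribution in Theorem~\ref{thm:lower}(b) has to depend on $r$. If the distribution is fixed first, then for large $M$ and $m$ the sign of $\sum_{i\in S}(x_i+M)^m-\sum_{i\notin S}(x_i+M)^m$ tells whether $y(x)\in S$ with probability near one, and $\lceil\log d\rceil$ tests suffice. Our hard inputs have gaps on widely different scales, and we make no claim under a margin condition. Also, Theorem~\ref{thm:upper} counts tests only. Its polynomials have large degree and are not meant for computation.
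\end{remark}

\section{Neural network function class}
\label{sec:nn}

Consider a network with $d$ inputs, one hidden layer of $d$ linear units that each read their own input, and a fully connected output layer. It has $p=d$ hidden weights, so its Natarajan dimension is $\cO(dp^2)=\cO(d^3)$ by~\citet{jin2022}. It computes $y(x)$ exactly. A tree class that competes with it, even weakly, has superpolynomial dimension.

\begin{theorem}\label{thm:nn}
Fix $\alpha\in(0,1)$, and let $L$ and $r\ge1$ depend arbitrarily on $d$. Suppose that, on every distribution labeled by a network of the above form, some member of $\Pi^{\rm dtree}_{L,d,r}$ is correct with probability at least $\alpha$. Then the Natarajan dimension of $\Pi^{\rm dtree}_{L,d,r}$ is at least $d^{(1/4-o(1))\log d}$.

Conversely, take any $d$-class network with a linear output layer, and any input distribution under which its scores are almost surely distinct. Some tree of depth $(\frac14+o(1))\log^2d$, with polynomial splits in the last hidden layer, agrees with the network with probability $1-o(1)$.
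\end{theorem}

\begin{remark}
The first statement also separates forests from single trees. The plurality vote of the $d(d-1)/2$ linear stumps that compare two scores equals $y(x)$; this is the all-pairs classifier discussed in~\citet{daniely2012}. So no tree class of polynomial size and prescribed degree matches this small forest with constant accuracy on all distributions.
\end{remark}

\section{Technical proofs}
\label{sec:proof}

We prove the two bounds first and then derive the other statements.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $h=\lfloor\log d\rfloor\ge2$. We fix all but the first $2^h$ scores at $-1,-2,\dots$ and only use inputs whose first $2^h$ scores exceed $-1$. We may thus assume that $d=2^h$ and that trees have at most $2^L$ leaves, where $L=\lceil\nu(h+1)^2\rceil$. Tests that vanish identically are removed. Put $q=L+2h$. Until the last step, we fix one deterministic analytic tree.

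\paragraph{The inputs.}
The scores encode a knockout tournament with a random \emph{bracket} $\mu=(\mu_h,\dots,\mu_1)$. The \emph{blocks} of level $h$ are the singletons of $[d]$. Given the $2^u$ blocks of level $u$, let $\mu_u$ be a uniformly random perfect matching of them. A matched pair $A,B$, named so that $\min A<\min B$, forms a \emph{match} $C=A\cup B$ of level $u$. These unions are the blocks of level $u-1$. We write $\mu_{\ge u}=(\mu_h,\dots,\mu_u)$, and similarly $\mu_{>u}$.

List the matches as $C_k=A_k\cup B_k$, $1\le k\le d-1$, by decreasing level, and within a level by least element. A match then precedes all matches that strictly contain it. The linear forms
\[
z_k=x_{\min B_k}-x_{\min A_k}\quad(k<d),\qquad z_d=x_1
\]
are coordinates on $\RR^d$, because the pairs $\{\min A_k,\min B_k\}$ form a spanning tree of $[d]$. Draw $\sigma\in\FF_2^{d-1}$ uniformly and independently of $\mu$. For a large integer $\lambda$, put $\epsilon_k=\exp(-\lambda^{d+1-k})$ and define $x(\mu,\sigma,\lambda)$ by
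\[
z_k=(-1)^{\sigma_k}\epsilon_k\quad(k<d),\qquad z_d=\epsilon_d .
\]
Differences inside $A_k$ or inside $B_k$ are signed sums of earlier coordinates, and so are $o(\epsilon_k)$ as $\lambda\to\infty$. Hence all of $B_k$ lies above all of $A_k$ if $\sigma_k=0$, and below it otherwise. The input is in $\cX_d$, and $y(x)$ is the \emph{champion} of the tournament with outcomes $\sigma$.

\begin{lemma}\label{lem:parity}
For each analytic $g\not\equiv0$ there are $f(\mu)\in\FF_2$ and $a(\mu)\in\FF_2^{d-1}$ such that, for all large $\lambda$ and all $\mu,\sigma$,
\[
\operatorname{sign}g\big(x(\mu,\sigma,\lambda)\big)=(-1)^{f(\mu)+\langle a(\mu),\sigma\rangle}.
\]
For every $u$, the entries of $a(\mu)$ at matches of level at least $u$ depend only on $\mu_{\ge u}$.
\end{lemma}

\begin{proof}
Expand $g$ at the origin in the coordinates $z$. Let $\gamma z_1^{n_1}\cdots z_d^{n_d}$ be the nonzero term with lexicographically least exponent. We can write $g=z_1^{n_1}\{g_1(z_2,\dots,z_d)+z_1R(z)\}$, where $g_1\not\equiv0$ and $R$ is bounded near the origin. As $\lambda\to\infty$, each $\epsilon_k$ is negligible against every fixed monomial in $\epsilon_{k+1},\dots,\epsilon_d$. Induction on the number of variables gives $g=(1+o(1))\gamma z_1^{n_1}\cdots z_d^{n_d}$ at our inputs. There are finitely many pairs $(\mu,\sigma)$, so the formula holds with $a_k=n_k\bmod2$.

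Let $m$ be the number of matches of level at least $u$. The forms $z_1,\dots,z_m$ depend only on $\mu_{\ge u}$. The other forms are a basis of the span of $\{x_{\min C}\colon C\text{ a match of level }u\}$, and this span also depends only on $\mu_{\ge u}$. View $g$ as a series in $z_1,\dots,z_m$ whose coefficients are functions of the other forms. A change of basis in that span does not affect which coefficients vanish identically. Therefore $(n_1,\dots,n_m)$ depends only on $\mu_{\ge u}$.
\end{proof}

Take $\lambda$ large enough for all tests of the tree. For a node $v$, let $V_v(\mu)\subseteq\FF_2^{d-1}$ be the span of the vectors $a(\mu)$ of the tests strictly above $v$. Given $\mu$, the node is reached with probability $0$ or $2^{-\dim V_v}$. Hence the leaf $\ell^*$ that is reached satisfies
\begin{equation}\label{eq:rank}
\PP(\dim V_{\ell^*}>q)\le2^{L-q}=d^{-2}.
\end{equation}
A match is a \emph{pivot} of a subspace if it is the first nonzero position of some vector in it. The number of pivots equals the dimension. Along a path, pivots are never lost and each test creates at most one. The pivots among the first $m$ positions are those of the projection onto these positions. By Lemma~\ref{lem:parity}, on any fixed path, the pivots of level at least $u$ and the nodes that create them depend only on $\mu_{\ge u}$.

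\paragraph{Prices.}
We now give every block a price. The champion will usually pay a large total price, whereas the label of any fixed leaf will rarely do so.

On a path, call a pivot \emph{early} if it is among the first $q$ pivots of its level to be created. For a node $v$ and a block $A$ of level $u$, define
\[
\pi_v(A)=\PP\big(\text{the level-$u$ match of $A$ is an early pivot created at or above }v\ \big|\ \mu_{>u}\big).
\]
This refers to the fixed path to $v$, whether or not the input follows it. The value $\pi_v(A)$ is nondecreasing along a path, and its sum over the blocks of level $u$ is at most $2q$.

Fix $\mu$ and a leaf $\ell$. A match $C=A\cup B$ of level $u$ is \emph{opened} at the first node $v$ on the path to $\ell$ whose test creates a pivot $C'\subseteq C$. If there is no such node, it is opened at $\ell$. Its two blocks receive nonnegative prices that sum to $u$:
\begin{enumerate}[(i)]
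\item If $C'\subsetneq C$, the block containing $C'$ has price $0$.
\item If $C'=C$, the block $A$ has price $\min\{u,\log(1/\pi_v(A))\}$.
\item If $C$ is opened at $\ell$, the block containing the label of $\ell$ has price $0$. If neither block contains it, $A$ has price $0$.
\end{enumerate}
These prices are determined by $\mu$ and the opening node. Let $G(\ell,\mu)$ be the total price of the $h$ blocks containing the label of $\ell$. Let $G^*$ be the total price, along the path to $\ell^*$, of the $h$ blocks containing the champion. When the tree is correct, $G^*=G(\ell^*,\mu)$.

\begin{lemma}\label{lem:champion}
For every $\beta\ge0$, we have $\EE\,2^{-\beta G^*}\le\prod_{u=1}^h\frac12(1+2^{-\beta u})$.
\end{lemma}

\begin{proof}
Fix $\mu$. Let $K_u$ be the champion's match of level $u$, let $v_u$ be the node that opens it, and let $g_u$ be the price of the champion's block in it. Since $K_1\supset\dots\supset K_u$, the nodes $v_1,\dots,v_{u-1}$ lie at or above $v_u$. The pair $(K_u,v_u)$ therefore determines $g_1,\dots,g_{u-1}$ and the two prices in $K_u$, say $g$ and $u-g$.

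Consider an event $\{K_u=C,\,v_u=v\}$ of positive probability. It says exactly that $v$ is reached and that every match strictly containing $C$ is won by the side containing $C$. These are affine conditions on $\sigma$. Their linear parts span
\[
V_v+\operatorname{span}\{e_{C''}\colon C''\supsetneq C\},
\]
where the $e_{C''}$ are standard basis vectors. If $e_C$ were in this space, then $C$ would be a pivot of $V_v$, because every $C''$ comes after $C$. Then $C$ would have been opened above $v$, a contradiction. So the outcome of $C$ is a fair bit conditionally on the event. By convexity,
\[
\EE\big[2^{-\beta g_u}\mid K_u,v_u\big]=\tfrac12\big(2^{-\beta g}+2^{-\beta(u-g)}\big)\le\tfrac12\big(1+2^{-\beta u}\big).
\]
Induction on $u$, applied to $\EE\,2^{-\beta(g_1+\dots+g_u)}$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:leaf}
For every fixed leaf $\ell$, we have $\EE\big[2^{G(\ell,\mu)}\ind\{\dim V_\ell\le q\}\big]\le(7q)^h$.
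\end{lemma}

\begin{proof}
Fix a level $u$. Let $Y$ be the block of this level containing the label of $\ell$, and let $Y'$ be its opponent. Given $\mu_{>u}$, the block $Y$ is fixed and $Y'$ is uniform among the other $2^u-1$ blocks. We define three functions of $\mu_{\ge u}$ and bound their means given $\mu_{>u}$.

Let $X'=2^u$ if $V_\ell$ has at most $q$ pivots of level greater than $u$ and one of them is contained in $Y'$. Otherwise let $X'=0$. Its mean is at most $2^uq/(2^u-1)\le2q$.

Let $X''=2^u\pi_\ell(Y')$. Its mean is at most $2^u\cdot2q/(2^u-1)\le4q$.

Let $X'''=\min\{2^u,1/\pi_v(Y)\}$ if $Y\cup Y'$ is an early pivot created at a node $v$ of the path. Otherwise let $X'''=0$. For $t\ge1$, let $v(t)$ be the last node of the path with $\pi_{v(t)}(Y)\le1/t$; it is determined by $\mu_{>u}$. The event $X'''\ge t$ requires that $v(t)$ exists and that the early pivot is created at or above it. By the definition of $\pi$, this has conditional probability at most $1/t$. So the mean of $X'''$ is at most $1+u\ln2$.

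Put $X_u=1+X'+X''+X'''$. Then $\EE[X_u\mid\mu_{>u}]\le2+h+6q\le7q$. Suppose that $\dim V_\ell\le q$, so that all pivots are early, and let $g$ be the price of $Y$. In case (i), $2^g\le1+X'$. In case (ii) with $Y=A$, $2^g=X'''$. In case (ii) with $Y=B$, $2^g=\max\{1,2^u\pi_v(Y')\}\le1+X''$. In case (iii), $g=0$. Hence $2^{G(\ell,\mu)}\le\prod_uX_u$, and integrating out $\mu_1,\mu_2,\dots,\mu_h$ in this order proves the lemma.
\end{proof}

\paragraph{The bound for one tree.}
Let $S$ be the event that the tree is correct and $\dim V_{\ell^*}\le q$. Summing Lemma~\ref{lem:leaf} over the leaves gives $\EE[\ind_S2^{G^*}]\le2^L(7q)^h$. By Markov's inequality,
\[
\PP\big(S,\ G^*>L+h\log(28q)\big)\le4^{-h}=d^{-2}.
\]
We bound the lower tail of $G^*$ by Lemma~\ref{lem:champion} with $\beta=b/h$. The integrand of $\Phi$ is nonincreasing, so the product in that lemma is at most $2^{h\Phi(b)}$. With~\eqref{eq:rank}, this shows that for all large $\lambda$ the tree is correct on $x(\mu,\sigma,\lambda)$ with probability at most
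\begin{equation}\label{eq:explicit}
\alpha_d:=2d^{-2}+\inf_{b\ge0}\,(28q)^b\,2^{bL/h+h\Phi(b)}.
\end{equation}
For each fixed $b$, the expression under the infimum is $d^{b\nu+\Phi(b)+o(1)}$. Hence $\alpha_d+d^{-2}\le d^{-\psi(\nu)+o(1)}$.

\paragraph{Randomized trees and a common distribution.}
For a randomized tree, let $\lambda\to\infty$. By bounded convergence, its success probability averaged over $(\mu,\sigma)$ has a limit that is at most $\alpha_d$. So some input has success probability at most $\alpha_d+d^{-2}$, which proves (a).

For (b), scale the coefficient vector of each test to norm one. The degree-$r$ trees with at most $2^L$ leaves then form a compact metric space, namely a finite union of products of spheres. For $x\in\cX_d\cap(-1,1)^d$, let $F_x$ be the set of trees that are correct at $x$ or contain a test vanishing at $x$. This set is closed.

Suppose that every finitely supported distribution on these inputs admits a tree of accuracy at least $\alpha'=\alpha_d+d^{-2}$. For each finite set of inputs, the finite minimax theorem gives a probability measure $\rho$ on trees with $\rho(F_x)\ge\alpha'$ throughout that set. Each such condition is closed in the weakly compact space of probability measures. Therefore one $\rho$ satisfies all of them. Now average over $x=x(\mu,\sigma,\lambda)$ and let $\lambda\to\infty$. For each tree, Lemma~\ref{lem:parity} shows that eventually no test vanishes. Bounded convergence and~\eqref{eq:explicit} give $\alpha'\le\alpha_d$, a contradiction. \hfill$\square$

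\medskip
Since no nonzero test vanishes on these inputs, the proof also covers trees that branch three ways on the sign of a test.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $h=\log d$, fix $x\in\cX_d$, and write $y=y(x)$. Implied constants may depend on $\nu$ but not on $x$. We describe a randomized algorithm; fixing its coins gives a tree.

\paragraph{The available tests.}
Put $\eta=4^{-d}$ and $\kappa=\eta d^{-5}$. For each unordered pair, draw $\theta_{ij}$ independently and uniformly from $[1,1+\eta]$, and set $\delta_{ij}=\theta_{ij}|x_i-x_j|$. The density of $\ln\theta_{ij}$ is at most $2/\eta$. By a union bound, with probability at least $1-1/d$ any two of the $\delta_{ij}$ differ by a factor of at least $1+\kappa$. We condition on such a $\theta$ and let $\omega$ be the increasing ranking of the $\delta_{ij}$. An object is \emph{implicit} if it is a function of $\omega$, the coins and the answers so far. Choose an odd $m=2^{\cO(d)}$ with $(1+\kappa)^m>(d^2)!$.

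\emph{Reading.} Any implicit bit costs one test. Indeed, for a ranking $\omega'$ of the pairs, consider the polynomial $M_{\omega'}=\prod_e\delta_e^{2m\omega'(e)}$. Undoing an inversion multiplies it by at least $(1+\kappa)^{2m}$, so $M_\omega$ exceeds the sum of all the others. With suitable signs, $\sum_{\omega'}\pm M_{\omega'}$ therefore reveals any prescribed bit of $\omega$. An implicit positive integer $n\le d^2$ costs $\log n+\cO(\log h)$ tests, by reading its length first.

\emph{Naming.} A member of a nonempty implicit set $Z\subseteq[d]$ can be found with $\log(d/|Z|)+\cO(\log h)$ tests. Draw a list of $d^2$ independent uniform classes and read the first position that holds a member of $Z$. This position is at most $\lceil hd/|Z|\rceil$, except with probability at most $e^{-h}$.

\emph{Checking.} Given a known class $k$, the \emph{anchor}, list the others as $j_1,\dots,j_{d-1}$ by increasing $\delta_{kj}$. Put $s_t=\ind\{x_{j_t}>x_k\}$. The $n$-th elementary symmetric polynomial in the numbers $(\theta_{kj}(x_k-x_j))^m$, $j\ne k$, has the sign of its term of largest magnitude, which is $(-1)^{s_{d-n}+\dots+s_{d-1}}$. Products of these polynomials give the parity of any known set of positions of $s$ in one test. Now take a known $t_0$ and an implicit vector $s'$. We can check whether $s_t=s'_t$ for all $t\ge t_0$ by comparing parities on $\lceil3\log h\rceil$ uniformly random subsets of these positions. This costs $\cO(\log h)$ tests and errs with probability at most $h^{-3}$.

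\paragraph{Clusters.}
A nonempty $A\subseteq[d]$ is a \emph{cluster} if every $\delta$-distance within $A$ is less than every $\delta$-distance from $A$ to its complement. Singletons and $[d]$ are clusters. A cluster containing $k$ consists of $k$ and an initial part of the list $j_1,j_2,\dots$. Hence intersecting clusters are nested, and the clusters form an implicit rooted tree.

\begin{lemma}\label{lem:cluster}
Every cluster is an interval in the order of the scores. For a cluster $A$ with $|A|\ge2$, call its lowest and highest children its \emph{ends}. The unordered pair of ends is determined by $\omega$.
\end{lemma}

\begin{proof}
Suppose that $l\notin A$ lies between $i,j\in A$, and is at least as near to $i$ as to $j$. Then $\delta_{il}\le(1+\eta)|x_i-x_j|/2<\delta_{ij}$, which is impossible.

Let $D$ be the range of the scores in $A$, and let $i,j\in A$ maximize $\delta_{ij}$, with $x_i<x_j$. It suffices to show that $i$ and $j$ lie in the two ends. Let $e$ be the highest member of $A$. Since $x_j-x_i\ge D/(1+\eta)$, we have $x_e-x_j\le\eta D$. One of the $d$ intervals $(4^n\eta D,4^{n+1}\eta D]$, $0\le n<d$, contains none of the distances $|x_l-x_e|$. For that $n$, the set $\{l\colon|x_l-x_e|\le4^n\eta D\}$ is a cluster, because $2(1+\eta)<3$. It contains $e$ and $j$ but not the lowest member of $A$. So $e$ and $j$ lie in the same child. The argument for $i$ is symmetric.
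\end{proof}

If $y\in A$, then $y$ lies in one of the two ends. The algorithm guesses which one.

\paragraph{Favorites.}
Fix $b\in[0,1/\nu]$, to be chosen later, and put $K=2^{1+1/\nu}$. For $c\in[\frac12,1]$ and $\Delta>0$, define
\[
\phi_c(\Delta)=\frac\Delta2\int_0^1\big(c+(1-c)s\big)^{\Delta-1}ds .
\]
This equals $(1-c^\Delta)/(2-2c)$ for $c<1$, and $\Delta/2$ for $c=1$. For a cluster $A$, put
\[
u(A)=\log(d/|A|),\qquad w=2^{-bu(A)/h},\qquad c=(1+w)/2 .
\]
If $|A|\ge2$, let $A',A''$ be its ends, with $|A'|\le|A''|$ and ties broken by least element. Put $\Delta'=\log(|A|/|A'|)\ge1$ and $\Delta''=\log(|A|/|A''|)$. Independently for each cluster, make $A''$ the \emph{favorite} with probability $\min\{1,\phi_c(\Delta')\}$, and make $A'$ the favorite otherwise. Favorites are implicit, as we can draw one uniform variable in advance for each subset of $[d]$. We need two facts.
\begin{enumerate}
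\item[(F1)] The ends $A'$ and $A''$ fail to be the favorite with probability at most $\phi_c(\Delta')$ and $\phi_c(\Delta'')$, respectively.
\item[(F2)] If $\Delta'\ge K$, the favorite is always $A''$.
\end{enumerate}
For (F1), concavity of $t\mapsto t^{\log(1/c)}$ and $2^{-\Delta'}+2^{-\Delta''}\le1$ give $c^{\Delta'}+c^{\Delta''}\le2c$. That is, $\phi_c(\Delta')+\phi_c(\Delta'')\ge1$. For (F2), $K/2\ge1/w$ gives $c^K\le e^{-(1-w)/w}\le w$, and so $\phi_c(K)\ge1$. The case $c=1$ follows by continuity.

Let $[d]=Y_0\supset Y_1\supset\dots\supset\{y\}$ be the clusters containing $y$, and let $u_i,w_i,c_i$ be the values attached to $Y_i$. Let $I_i$ indicate that $Y_{i+1}$ is not the favorite of $Y_i$. The $I_i$ are independent. Put
\[
W=\sum_iu_iI_i .
\]
By (F2), $I_i=1$ is possible only if $u_{i+1}-u_i\ge2^{-K}$. This leaves a set of $\cO(h)$ indices, which does not depend on $b$.

\paragraph{The search.}
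\begin{lemma}\label{lem:search}
Conditionally on $\theta$ and the favorites, with probability $1-o(1)$ the algorithm below proposes $y$ after at most $W+\cO(h^{3/2})$ tests.
\end{lemma}

\begin{proof}
Put $Q=2^{\lceil\sqrt h\rceil}$. The algorithm works in rounds and keeps an implicit cluster $C\ni y$, starting from $[d]$. We first analyze a run in which every naming and check succeeds.

\emph{Step 1.} Follow favorites down from $C$, and let $Z$ be the last cluster met whose size is at least $|C|/Q$. Name an anchor $k\in Z$. Read $t_+=2^{\lceil\log|C|\rceil}$ through its exponent. Let $t_-$ be $|Z|$ rounded up to a multiple of $\max\{1,t_+/(2Q)\}$, and read which multiple it is. Then $|Z|\le t_-\le|Z|+|C|/Q$. This step costs $u(C)+\cO(\sqrt h)$ tests.

Write $Z=A_0\subset A_1\subset\dots\subset A_n=C$ for the path just followed. In the anchor's list, $A_j\setminus A_{j-1}$ occupies the \emph{segment} of positions $|A_{j-1}|,\dots,|A_j|-1$. The vector $s$ is constant on each segment, because $A_{j-1}$ is an end of $A_j$. It vanishes at positions $t\ge|C|$, because $C$ is an interval containing $y$. Thus $y\in Z$ exactly when $s_t=0$ for all $t\ge|Z|$. Otherwise the last position $t^*$ with $s_{t^*}=1$ is the final position of the segment of some $A_j$, and $y$ lies in the end of $A_j$ that is not its favorite.

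\emph{Step 2.} Check whether $s_t=0$ for all $t\ge t_-$. If not, go to Step 3. If so, call the round \emph{slow}, read $|Z|$, reset $t_-=|Z|$, and check again. If the answer is now negative, go to Step 3. Otherwise $y\in Z$. In that case, if $|Z|=1$, propose $k$ and stop. If $|Z|>1$, name a class in each end of $Z$, compare their scores, replace $C$ by the higher end, and finish the round. This step costs $\cO(h)$ tests in a slow round and $\cO(\log h)$ otherwise.

\emph{Step 3.} Here $|Z|\le t_-\le t^*<t_+$. Check whether $s$ agrees, from position $t_-$ on, with the indicator of the segment containing $t_-$. This holds exactly when $t_-$ and $t^*$ lie in the same segment. If it holds, the corresponding $A_j$ is implicit; replace $C$ by its non-favorite end $C'$ and finish the round. If not, check whether $s$ vanishes from the midpoint of $[t_-,t_+]$ on, keep the half containing $t^*$, and repeat. The loop has ended once $t_+-t_-$ is at most the length of the segment of $t^*$, which is at least $|C'|$. It therefore uses $\cO(1+u(C')-u(C))$ checks.

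Every slow round except the last one of the run increases $u(C)$ by at least $\sqrt h-K$. Indeed, if $y\notin Z$, the segment of $t^*$ lies between $|Z|$ and the original $t_-$, so its length is at most $|C|/Q$. If $y\in Z$ and $|Z|>1$, the favorite of $Z$ has size less than $|C|/Q$, so by (F2) both ends have size less than $2^K|C|/Q$. There are thus $\cO(\sqrt h)$ slow rounds.

Every other round ends at some $A_j=Y_i\subseteq C$ with $I_i=1$, and $u(C)\le u_i$. Different rounds have different indices $i$, so there are $\cO(h)$ of them. Steps 1 and 2 therefore cost at most $W+\cO(h^{3/2})$ in total, and Step 3 costs $\cO(h\log h)$. The run makes $\cO(h)$ namings and checks, each with fresh coins. All succeed with probability $1-o(1)$.
\end{proof}

Before returning a proposed class, we use it as the anchor and test $\lceil3h\rceil$ uniformly random parities of $s$. We return it if all are zero, and otherwise report failure. The class $y$ always passes, and a wrong class passes with probability at most $d^{-3}$. We also report failure if the budget of tests runs out. It remains to study $W$.

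\paragraph{The case $\nu>1/4$.}
Take $b=0$. By (F1),
\[
\EE W\le\tfrac12\sum_iu_i(u_{i+1}-u_i)\le\tfrac14h^2 .
\]
Since $W$ is a sum of $\cO(h)$ independent terms bounded by $h$, its variance is $\cO(h^3)$. Chebyshev's inequality and Lemma~\ref{lem:search} give success probability $1-o(1)$ within $\nu h^2$ tests.

\paragraph{The case $\nu\le1/4$.}
The algorithm draws $b$ uniformly from the multiples of $1/h$ in $[0,1/\nu]$. Let $P_b$ be the law of $(I_i)$ given $b$. By (F1) and $1-w_i=2(1-c_i)$,
\[
\Lambda(b):=\EE_{P_b}2^{-bW/h}=\prod_i\big\{1-(1-w_i)P_b(I_i=1)\big\}\ge\prod_ic_i^{\,u_{i+1}-u_i}\ge2^{h\Phi(b)} .
\]
The last inequality holds because $c$ is nonincreasing in $u$. Define the product measure $\widetilde P_b$ by $d\widetilde P_b/dP_b=2^{-bW/h}/\Lambda(b)$, and let $M(b)$ be the mean of $W$ under it. Writing $m_i=P_b(I_i=1)$, we have
\[
M(b)=\sum_iu_i\,\frac{m_iw_i}{1-m_i+m_iw_i}.
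\]
There are $\cO(h)$ nonzero terms, and the denominators are at least $2^{-1/\nu}$. Each $w_i$ is $\cO(1)$-Lipschitz in $b$. So is each $m_i$, by (F2) and the smoothness of $\phi$ on $[\frac12,1]\times[1,K]$. Thus $M$ is $\cO(h^2)$-Lipschitz. Jensen's inequality gives
\[
1=\Lambda(b)\,\EE_{\widetilde P_b}2^{bW/h}\ge2^{-h}\,2^{bM(b)/h},
\]
so $M(1/\nu)\le\nu h^2$. By the intermediate value theorem, either $M(0)\le\nu h^2$, or some $b$ in the grid has $M(b)=\nu h^2+\cO(h)$. Consider $b=0$ in the first case and this $b$ in the second. The algorithm draws it with probability of order $1/h$.

Under $\widetilde P_b$ the variance of $W$ is again $\cO(h^3)$. So an event $E$ on which $|W-M(b)|=\cO(h^{3/2})$ has $\widetilde P_b(E)\ge\frac12$. In both cases, on $E$ we have $W\le\nu h^2+\cO(h^{3/2})$ and $bW/h\ge b\nu h-\cO(\sqrt h)$. Consequently,
\[
P_b(E)\ge\tfrac12\Lambda(b)\,2^{b\nu h-\cO(\sqrt h)}\ge2^{-h\psi(\nu)-\cO(\sqrt h)} .
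\]
By Lemma~\ref{lem:search}, the algorithm returns $y$ within $\nu h^2+\cO(h^{3/2})$ tests with probability at least $d^{-\psi(\nu)-o(1)}$. To meet the budget $\nu h^2$ exactly, apply this with $\nu'<\nu$ and let $\nu'$ increase to $\nu$ sufficiently slowly. Continuity of $\psi$ completes the proof. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:forest} and~\ref{thm:nn}}

A tree of depth $L$ has at most $2^L$ leaves, and $\psi(\nu)>0$ for $\nu<1/4$. So Theorem~\ref{thm:lower}(a) gives the lower bound in Theorem~\ref{thm:main}. Theorem~\ref{thm:upper} with $\nu>1/4$ gives the upper bound.

For Theorem~\ref{thm:forest}, a forest can be correct only if one of its trees is correct. Under the distribution of Theorem~\ref{thm:lower}(b), its accuracy is therefore at most $Td^{-\psi(\nu)+o(1)}$. Conversely, let $\rho=d^{-\psi(\nu)-o(1)}$ be the guarantee in Theorem~\ref{thm:upper}, and draw $T=\lceil(\log d)/\rho\rceil$ independent trees. Since $\psi(\nu)<1$, we have $T\le d$ for large $d$. Let tree $j$ vote for class $j$ whenever it would report failure. For each $x$, with probability $1-o(1)$ at least two trees return $y(x)$ and none returns a wrong class. Every wrong class then has at most one vote, so the forest is correct. Averaging over any given distribution of $x$ yields a fixed forest of accuracy $1-o(1)$.

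For Theorem~\ref{thm:nn}, the distributions in Theorem~\ref{thm:lower}(b) are labeled by the network, so $L\ge(\frac14-o(1))\log^2d$. A balanced tree of thresholds on $x_1$ sends $2^L$ points with different first coordinates to different leaves, which can be labeled freely. The Natarajan dimension is thus at least $2^L$. For the converse, apply Theorem~\ref{thm:upper} to the scores, with $\nu$ decreasing slowly to $1/4$, and fix the coins by averaging. A polynomial in the scores is a polynomial in the last hidden layer. \hfill$\square$

\end{document}
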